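# THE COMPLEXITY OF OPTIMAL FDMA OVER FADING NETWORKS OF POLYLOGARITHMIC DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fading closes the duality gap of the frequency-division multiple access (FDMA) networking problem. We ask whether it also lowers the cost of solving it. Terminals are placed at the sites of a layout graph, polylogarithmically many per site, and those at equal or adjacent sites may be connected arbitrarily. If the layout has treewidth $k$ and size polynomial in $k$, dynamic programming finds the optimal allocation for any channel state in time $2^{k\,\mathrm{polylog}\,k}$. Assuming the randomized exponential time hypothesis, we prove that time $2^{k/\mathrm{polylog}\,k}$ is necessary even to approximate the optimal utility under i.i.d. fading with light-tailed rates, Rayleigh fading included. The bound is worst-case over connectivity and holds on every efficiently constructible sequence of such layouts. For $J$ terminals on a square grid, the exponent is therefore $\sqrt J$ up to polylogarithmic factors, with or without fading. For channels with outages, the theorem fails if the density is lowered to a small multiple of $\log k$. The main tool is a subnetwork of polylogarithmic width that carries a bit over $\ell$ hops while fading favors one value of the bit by only $\mathrm{polylog}\,\ell$.

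**Index Terms**— Wireless networking, fading, scheduling, average-case complexity, treewidth

## 1. INTRODUCTION

Ribeiro and Giannakis [1] showed that the joint optimization of rates, routes, powers and tones in an FDMA network has no duality gap when the fading distribution is continuous. The problem then separates into layers and into fading states. With deterministic channels it is NP-hard, and the first question listed in the conclusions of [1] is how difficult it is in the presence of fading. Hardness for deterministic channels does not settle this. A reduction can choose the connectivity of a fading network, but it cannot choose the channel gains.

Much is known when the weights are deterministic. Scheduling is hard to approximate on general graphs and has approximation schemes on geometric ones [2]. Under the exponential time hypothesis (ETH), treewidth determines the exponent of binary constraint satisfaction up to a logarithmic factor [3]. The standard exact and approximate algorithms for planar and geometric independent sets are likewise essentially optimal [4], [5].

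Random weights can change the answer. Gamarnik, Goldberg and Weber [6] found that exponential weights give the independent set problem an approximation scheme on graphs of degree three. They also proved hardness for large degree, which is the earlier result closest to ours. Their lower bound rests on a constant-factor gap, and no such gap exists on layouts, such as grids, that admit approximation schemes. Lower bounds in smoothed analysis [7] need no gap, but they use polynomially small perturbations.

The obstacle on a geometric layout is distance. A reduction must carry bits along paths of polynomial length $\ell$. If a bit is repeated on $\Delta$ links per hop, breaking the path costs about $\Delta$, while fading favors one value of the bit by about $\sqrt{\ell\Delta}$. Repetition, which is also used against analog errors in annealers [8], thus calls for $\Delta$ of order $\ell$. This is the comparison of Imry and Ma [9]. The same mechanism destroys long-range order for randomly weighted independent sets of the square lattice [10].

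This paper shows that polylogarithmic $\Delta$ suffices (Theorem 1). It follows, under randomized ETH, that dynamic programming has the optimal exponent up to polylogarithmic factors under i.i.d. fading (Theorem 2). This holds for worst-case connectivity of polylogarithmic density, on any efficiently constructible layouts whose size is polynomial in their treewidth. We also give layouts on which outages make single-hop scheduling easy when the density is a small multiple of the logarithm of the treewidth.

The construction borrows several ideas. Its recursion alternates sums and maxima, as do polymers on hierarchical lattices [11]. It charges for the index of a random candidate, in the spirit of the Poisson functional representation [12], and it generates candidates by universal hashing [13]. The passage from constraints to independent sets follows [14], and the embedding in a graph of large treewidth follows the approach of [3]. What is new is their use to stop noise from accumulating along a path.

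## 2. PROBLEM FORMULATION

Consider $J$ terminals that are the vertices of an undirected connectivity graph. A set of directed links is a *schedule* if no terminal belongs to two of its links and no receiver is adjacent to the transmitter of another link in the set. These are the frequency separation constraints (7)-(9) of [1]. Once the Lagrange multipliers are fixed, the allocation of a tone in a given fading state [1, eq. (31)] takes the form

$$\mathrm{OPT}=\max_{I\text{ a schedule}}\ \sum_{e\in I}w_e, \tag{1}$$

where $w_e$ depends on the gain of link $e$. Logarithms are in base 2 throughout.

### 2.1. Single-hop fading networks

Our lower bounds use only the following special case of the networking problem [1, eq. (10)]. Start from a *conflict graph*. For each of its vertices $e$, create a transmitter $t_e$, a receiver $r_e$ and a flow from $t_e$ to $r_e$. Make $t_e$ adjacent to $r_e$, and to $r_f$ for every $f$ in conflict with $e$. There is one tone, and the utility is the sum of the flow rates. Transmitters may use the peak power $p_{\max}$ at no cost, receivers have power budget zero, and the other box constraints are slack.

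We call this a *single-hop network*. Since receivers cannot relay, only the data links $t_e\to r_e$ carry useful traffic, and we restrict (1) to them. A set of data links is a schedule exactly when it is independent in the conflict graph. Let $h_e$ be the channel gain and $C(\cdot)$ the nondecreasing rate function, with $C(0)=0$. The optimal utility is then

$$P=\mathrm E[\mathrm{OPT}],\qquad w_e=C(h_e\,p_{\max}). \tag{2}$$

We make the following assumption on the fading.

**(A)** *The rates $w_e\ge0$ are i.i.d. with a fixed law that has mean $\mu>0$ and satisfies $\mathrm E[e^{\theta w_e}]<\infty$ for some $\theta>0$. They can be sampled to any precision in time polynomial in the number of digits.*

This covers Rayleigh, Rice and Nakagami fading, with Shannon rates or with finitely many modulation modes. It also covers constant rates, that is, no fading.

### 2.2. Layouts

A *layout* is a graph $H$ whose vertices we call sites. A network *lies on $H$ with density $\Delta$* if its terminals are placed at sites, at most $\Delta$ per site, so that adjacent terminals occupy equal or adjacent sites. The placement is part of the input. For example, a network on the square grid is a deployment in the plane with bounded range. The layout restricts where interference can occur, but not which nearby terminals interfere.

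## 3. TWO SOURCES OF TRACTABILITY

### 3.1. Small treewidth

The following bounds use standard methods [15], [16] and do not rely on fading.

**Proposition 1** *Suppose a network lies with density $\Delta$ on a layout of treewidth $\tau\ge1$. For any weights, (1) can be solved in time $2^{O(\Delta\tau)}\mathrm{poly}(J)$. On a square grid it can be solved to relative error $\epsilon$ in time $2^{O(\Delta/\epsilon)}\mathrm{poly}(J)$.*

*Proof.* The connectivity graph has treewidth $O(\Delta\tau)$, and a tree decomposition of this order of width can be found within the stated time [15]. A schedule corresponds to a labeling of terminals as transmitting, receiving or idle in which each transmitter has exactly one receiving neighbor, and conversely. Dynamic programming needs to store only the label of a terminal and whether its partner has been found.

On a grid, delete the terminals in every $\lceil2/\epsilon\rceil$-th row and solve the remaining strips, whose treewidth is $O(1/\epsilon)$. Each link touches at most two rows, so one of the offsets loses at most $\epsilon\,\mathrm{OPT}$. ∎

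Under (A) we have $\mathrm E[\mathrm{OPT}^2]=O(J^2)$ and $P\ge\mu$. Averaging over $\mathrm{poly}(J,1/\epsilon)$ sampled states therefore estimates (2) within the same time bounds, to additive error 1 and to relative error $\epsilon$, respectively.

### 3.2. Outages on long paths

At low density, fading can do much better than Proposition 1.

**Proposition 2** *Assume (A) and $p:=\Pr(w_e=0)>0$. Let $H_k$ be the $k\times k$ grid with $k$ new sites inserted in every edge, which has treewidth $k$. Consider single-hop networks on $H_k$ with density $\Delta\le\log k/(2\log(1/p))$. An algorithm running in time $\mathrm{poly}(k)$ solves (1) exactly with probability at least $1-2k^2e^{-\sqrt k/2}$.*

*Proof.* Call a site dead if all data links with a terminal there have rate zero. This has probability at least $p^\Delta\ge k^{-1/2}$, independently over pairwise non-adjacent sites. Each of the at most $2k^2$ subdivided edges contains at least $k/2$ such sites. With the stated probability, all of these edges contain a dead site. After the links at dead sites are removed, the network lies on a forest, and Proposition 1 applies with $\tau=1$. ∎

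The rest of the paper shows that no such speedup survives at polylogarithmic density.

## 4. CARRYING A BIT THROUGH FADING

We first work with Boolean constraints, which Section 5 turns into links. A *system* consists of Boolean variables and constraints on at most three variables each. Every satisfying local assignment $a$ of a constraint $c$ has an integer *price* $\rho(c,a)\in[0,\Lambda)$ and a real *noise* $\xi(c,a)$. Prices are zero unless stated otherwise. The *score* of an assignment $x$ is

$$\sum_{c\text{ satisfied}}\big[\xi(c,x|_c)-\rho(c,x|_c)\big]-\Lambda\cdot\#\{c\text{ violated}\}. \tag{3}$$

All parameters are determined by one sufficiently large integer $b\ge400$:

$$r=40b^2,\qquad g=b^7,\qquad \Lambda=b^6g,\qquad T_j=(b+j)g. \tag{4}$$

### 4.1. A recursion that does not accumulate noise

Call a function $S:\{0,1\}^m\to\mathbb R$ *$T$-flat with center $a$* if

(i) for every $t\ge0$, the fraction of $z$ with $S(z)>a+Tt$ is at most $2^{-t}$; and

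(ii) more than half of the $z$ satisfy $S(z)\ge a-4bT$.

A nonzero fraction is at least $2^{-m}$, so (i) implies

$$\max S\le a+Tm. \tag{5}$$

The sum of two flat functions is more spread out than either one. We restore flatness by maximizing over a *seed* $u\in\{0,1\}^r$ and charging for its length $|u|$. The length is the position of the last 1 in $u$, with $|0|=0$. Identify $\{0,1\}^{m+r}$ with the field of that size, and put

$$\pi_1(v)=\alpha_1v+\beta_1,\qquad \pi_2(v)=\alpha_2v+\beta_2, \tag{6}$$

where the four *keys* $\alpha_1,\beta_1,\alpha_2,\beta_2$ are independent and uniform. As $v$ varies, the pairs $(\pi_1(v),\pi_2(v))$ are uniform and pairwise independent.

**Lemma 1** *Let $bg\le T\le(2b-1)g$ and $T'=T+g$. Let $S_1,S_2$ be fixed $T$-flat functions on $\{0,1\}^{m+r}$. For $z\in\{0,1\}^m$ define*

$$R(z)=\max_{u\in\{0,1\}^r}\big[S_1(\pi_1(z,u))+S_2(\pi_2(z,u))-T'|u|\big]. \tag{7}$$

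*With probability at least $1-(m+5)2^{-b}$, the maps $\pi_1,\pi_2$ are bijections, every function $S$ with $|S-R|\le g$ is $T'$-flat, and*

$$\max R\ge\max S_1+\max S_2-4bg(m+r)-19b^2g. \tag{8}$$

*Proof.* Subtract constants so that both centers are 0. Let $X=S_1(y_1)+S_2(y_2)$ with $y_1,y_2$ independent and uniform. For integers $i\ge0$, let $Q(i)$ be the largest $t$ with $\Pr(X\ge t)\ge2^{-i}$.

*Step 1: the most profitable quantile.* Put $U=T+g/2$. Integrating the tail bound (i) gives
$$\mathrm E\,2^{S_1(y_1)/U}\le \frac{U}{U-T}\le4b,$$
and the same holds for $S_2$. Hence $\Pr(X\ge t)\le16b^2\,2^{-t/U}\le2^{b-t/U}$, and $Q(i)\le U(i+b)$. It follows that
$$Q(i)-T'i\le2b^2g-ig/2 .$$
On the other hand, (ii) gives $Q(2)\ge-8bT$, so $Q(2)-2T'\ge-17b^2g$. Therefore

$$A:=\max_{i\ge0}\,[Q(i)-T'i]\ge-17b^2g, \tag{9}$$

and the maximum is attained at some $i^*\le38b^2$. In particular $i^*+b\le r$.

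*Step 2: a fixed $z$.* There are $2^{i^*+b}$ seeds of length at most $i^*+b$. For each of them, the sum of the first two terms in (7) is at least $Q(i^*)$ with probability at least $2^{-i^*}$. These events are pairwise independent, and their expected number is at least $2^b$. By Chebyshev's inequality,

$$\Pr\big(R(z)<A-T'b\big)\le2^{-b}. \tag{10}$$

For the upper tail, note that $\Pr(X>Q(i))<2^{-i}$ and $Q(i)\le A+T'i$. Thus $\Pr(X>A+T't)\le2^{1-t}$ for every real $t$. Since $\sum_u2^{-|u|}=1+r/2$, a union bound over seeds gives

$$\Pr\big(R(z)>A+T't\big)\le(r+2)2^{-t}\le2^{b-t}. \tag{11}$$

*Step 3: the whole function.* Fix $i\in\{0,\dots,m\}$. By (11) and Markov's inequality, the fraction of $z$ with $R(z)>A+T'(2b+1+i)$ exceeds $2^{-1-i}$ with probability at most $2^{-b}$. By (10), the probability that at least half of the $z$ have $R(z)<A-T'b$ is at most $2\cdot2^{-b}$. The probability that $\alpha_1\alpha_2=0$ is also at most $2\cdot2^{-b}$.

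Suppose none of these events occurs. Let $|S-R|\le g$ and set $a=A+(2b+1)T'+g$. For $0\le t<m$, the bound with $i=\lfloor t\rfloor$ proves (i). For $t\ge m$, the bound with $i=m$ shows that the fraction in (i) is zero. More than half of the $z$ satisfy
$$S(z)\ge A-T'b-g\ge a-4bT',$$
which is (ii). Finally, $\max R\ge A-T'b\ge-19b^2g$, while (5) bounds each of $\max S_1$ and $\max S_2$ by $2bg(m+r)$. This proves (8). ∎

Each application of the lemma adds $g$ to the scale $T$. In the construction that follows, it also doubles the distance covered.

### 4.2. Cables

Fix a depth $K$ with $0\le K<b$, and let $m_j=1+(K-j)r\le40b^3$. A *cable of level $j$* is a system with a left port and a right port of $m_j$ variables each.

A cable of level 0 consists of $m_0$ equality constraints between its ports. A cable of level $j\ge1$ consists of two disjoint cables of level $j-1$, called its halves, and three *junctions*. With fresh keys for the maps (6) on $m_{j-1}=m_j+r$ bits, the junctions are as follows.

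* The left junction contains the left port $z$ and a new seed $u$. It requires the left port of the first half to equal $\pi_1(z,u)$, and it charges the price $T_j|u|$.
* The middle junction contains a new word $v$. It requires the right port of the first half to equal $\pi_1(v)$, and the left port of the second half to equal $\pi_2(v)$.
* The right junction contains the right port $z'$ and a new seed $u'$. It requires the right port of the second half to equal $\pi_2(z',u')$.

The maps are affine over $\mathbb F_2$, so they are computed by circuits of $O(m_0^2)$ gates. Each gate is a constraint on at most three variables. To charge for the seed, compute $f_i=u_i\vee f_{i+1}$ for $i=r,\dots,1$, with $f_{r+1}=0$, and give the $i$-th gate the price $T_j$ when $f_i=1$. The three junctions together have $O(b^6)\le g$ constraints. The keys are fixed when the cable is built, whereas the seeds are variables chosen by the optimization.

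For a cable of any level, let $S(z)$ be the largest score of an assignment that satisfies all constraints and has left port $z$. Such assignments exist for every $z$. A *complete cable* is one of level $K$, so its ports are single bits.

**Theorem 1** *Suppose all noises in a complete cable lie in $[-1,1]$. Suppose also that, at each step of the construction, the fresh keys are independent of the keys and noises of the two halves. Then, with probability at least $1-41b^3\,2^{K-b}$:*

*(a) the two ports are equal in every assignment that satisfies all constraints;*

*(b) $|S(0)-S(1)|\le9b^2g$;*

*(c) every assignment that violates a constraint has score at most $\max S-\Lambda/2$.*

*Proof.* Put $\gamma=200b^4g$, so that $(K+1)\gamma\le\Lambda/2$. Call a cable of level $j$ *good* if it has property (a), its function $S$ is $T_j$-flat, and every violating assignment has score at most

$$\max S-\Lambda+(j+1)\gamma. \tag{12}$$

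At level 0 we have $|S|\le g$, so $S$ is $T_0$-flat with center $g$. A violating assignment has score at most $g-\Lambda$. Hence every cable of level 0 is good.

Now take $j\ge1$. Condition on the keys and noises of the halves, and suppose both are good, with functions $S_1,S_2$. The fresh keys are still uniform. Lemma 1 applies with $T=T_{j-1}$ and fails with probability at most $41b^32^{-b}$. Suppose it succeeds.

Since $\pi_1$ and $\pi_2$ are bijections, every satisfying assignment has $(z,u)=v=(z',u')$, which gives (a). The halves can be optimized separately once $(z,u)$ is fixed, and the junction noises sum to at most $g$ in absolute value. Thus $|S-R|\le g$, and $S$ is $T_j$-flat. Moreover, (8) yields

$$\max S_1+\max S_2+g\le\max S+\gamma. \tag{13}$$

In an arbitrary assignment, the halves contribute at most $\max S_1$ and $\max S_2$, by (12), and the junctions contribute at most $g$. A violation in a junction lowers the last bound by $\Lambda$. A violation in a half lowers the bound for that half by $\Lambda-j\gamma$. Together with (13), this proves (12) at level $j$, so the cable is good.

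The construction has fewer than $2^K$ steps. By a union bound, the complete cable is good with the stated probability. This gives (a) and (c). Since $m_K=1$, condition (ii) holds for both values of $z$. With (5) we obtain $|S(0)-S(1)|\le(4b+1)T_K\le9b^2g$. ∎

A complete cable can be laid along positions $0,1,\dots,2^K$. A cable of level 0 spans two consecutive positions, and its constraints are put at the first. The junctions of a higher cable are put at the two ends and the midpoint of its span. Constraints that share a variable are then at equal or consecutive positions, and each position holds at most $2bg$ constraints. With $b$ a large multiple of $K$, both the width and the bias are polylogarithmic in the length.

## 5. COMPLEXITY OF OPTIMAL FDMA NETWORKING

We can now show that the exponent in Proposition 1 is essentially optimal under fading. By the sparsification lemma [17], randomized ETH implies that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$.

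**Theorem 2** *There is an absolute constant $c$ with the following property. Assume randomized ETH and (A). Let $H_1,H_2,\dots$ be any layouts such that $H_k$ has treewidth at least $k$ and can be constructed in time $\mathrm{poly}(k)$. No randomized algorithm with running time $O(2^{k/\log^ck})$ performs either of the following tasks on all single-hop networks that lie on $H_k$ with density $\log^ck$:*

*(a) estimate the optimal utility $P$ to additive error $k$, with probability at least $2/3$;*

*(b) given the realized rates, find a schedule of weight at least $\mathrm{OPT}-k$, with probability at least $2/3$ over the fading and the algorithm's coins.*

The proof uses two known results. The first is the quasi-linear PCP theorem [18], combined with the reduction to bounded occurrences [19]. It provides constants $c_0,d$ and $\eta>0$, and a polynomial-time map from formulas $\varphi$ with $s$ clauses, $s$ large, to 3-CNF formulas $\psi$ with $n\le s\log^{c_0}s$ clauses. Each variable occurs in $\psi$ at most $d$ times. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least $\eta n$ clauses of $\psi$. Taking disjoint copies, we may assume $n\ge s$.

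The second result concerns routing.

**Lemma 2** *There are a constant $c_1$ and a randomized polynomial-time algorithm with the following property. Let $H$ have $N$ vertices and treewidth at least $k$, with $k$ large. Let $G$ have bounded degree and at most $k/\log^{c_1}k$ vertices. With high probability, the algorithm maps the vertices of $G$ to distinct vertices of $H$, and its edges to paths joining their images, so that each vertex of $H$ lies on $O(\log N)$ paths.*

*Proof.* A vertex set is well linked if any two subsets of equal size $q$ are joined by $q$ vertex-disjoint paths. In a graph of treewidth $\tau$, a well-linked set $Y$ of size $\Omega(\tau/\mathrm{polylog}\,\tau)$ can be found in randomized polynomial time [20]. By the flow-cut theorem for vertex capacities [21] (see also [3]), all pairs in $Y$ can simultaneously exchange $1/|Y|$ units of flow with vertex congestion $O(\log|Y|)$. Such a flow is found by linear programming.

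Map the vertices of $G$ injectively into $Y$. Route each edge independently through a uniform vertex of $Y$, along two paths sampled from the flow, and remove any loops. Every vertex of $H$ lies on $O(\log|Y|)$ paths in expectation. Chernoff's bound completes the proof. ∎

*Proof of Theorem 2.* Given $\varphi$ with $s$ clauses, construct $\psi$. Put $c_2=c_0+c_1+1$, taking all these exponents to be integers, and let $k=\lceil s\log^{c_2}s\rceil$. Let $N$ be the number of sites of $H_k$, so that $k\le N\le\mathrm{poly}(k)$. Use the parameters (4) with

$$b=\lceil20\log N\rceil,\qquad W=b^3g,\qquad D=b^{c_2+15}.$$

Throughout, $s$ is large. In particular $k\le\mu Dn$.

*The system.* Apply Lemma 2 to the variable-clause incidence graph of $\psi$, which has at most $4n$ vertices and $3n$ edges. Along each resulting path, of length $\ell\ge1$, lay a complete cable of depth $K=\lceil\log\ell\rceil$ with independent keys. Position $i$ goes to vertex $\lfloor i\ell/2^K\rfloor$ of the path, so each vertex receives at most two positions.

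The left port of the cable is the corresponding variable of $\psi$. At the site of each clause, put a constraint on the right ports of its cables. This constraint allows every local assignment, but gives the price $W$ to the one that falsifies the clause. Each site holds $O(b^2g)$ constraints, and constraints that share a variable are at equal or adjacent sites.

*The network.* For each constraint $c$ and each satisfying local assignment $a$, place a group of $(\Lambda-\rho(c,a))D$ data links at the site of $c$. Two links conflict if their local assignments give different values to a common variable. This defines a single-hop network $\mathcal N$ on $H_k$ with density $O(b^2g\Lambda D)$. The density is at most $\log^ck$ for an absolute constant $c>c_2$.

Define $\mathcal N_0$ in the same way and with the same keys, but with the clause price $W$ replaced by 0. We couple the two networks so that their cables have the same rates. Both are constructed in polynomial time.

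Let $\xi(c,a)$ be the total rate of a group minus its mean, divided by $\mu D$. The links consistent with an assignment $x$ form a schedule of weight

$$\mu D\,\big[\Lambda M+\mathrm{score}(x)\big], \tag{14}$$

where $M$ is the number of constraints. Conversely, every schedule is contained in one of this form, and a suitable $x$ can be read from it. Hence OPT is the maximum of (14).

*The fading.* A group has at most $\Lambda D$ links. By (A) and Bernstein's inequality,
$$\Pr(|\xi(c,a)|>1)\le2e^{-\Omega(D/\Lambda)}\le2e^{-\Omega(b^2)}.$$
Apply Theorem 1 to the noises clipped to $[-1,1]$. Its independence hypothesis holds because the rates are i.i.d. and the halves of a cable do not depend on that cable's fresh keys.

Let $\mathcal E$ be the event that no noise is clipped in either network and that the conclusions of Theorem 1 hold for every cable. There are at most $3N$ cables, each with $2^K\le2N$. Therefore $\Pr(\mathcal E^c)\le N^{-16}$, over the keys and the fading.

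*Decoding.* Suppose $\mathcal E$ occurs, and let $\Theta$ be the sum of $\max S$ over all complete cables. For an assignment $x$, let $F(x)$ be the number of clauses of $\psi$ that are false under its values on the original variables. Each such clause either pays the price $W$ or has a cable with a violated constraint. In the second case Theorem 1(c) gives a loss of $\Lambda/2\ge W$. Different clauses have different cables, so in $\mathcal N$

$$\mathrm{score}(x)\le\Theta+n-WF(x). \tag{15}$$

By Theorem 1(a) and (b), every assignment of the original variables extends to an $x$ with

$$\mathrm{score}(x)\ge\Theta-27b^2gn-n-WF(x). \tag{16}$$

Both bounds hold in $\mathcal N_0$ without the last term.

*Task (b).* Sample the rates, run the algorithm on $\mathcal N$, read $x$ from its schedule, and accept if $F(x)<\eta n$. An unsatisfiable $\varphi$ is never accepted. Suppose $\varphi$ is satisfiable, $\mathcal E$ occurs and the algorithm succeeds. Then (14)-(16) and $k\le\mu Dn$ give
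$$WF(x)\le(27b^2g+3)n<\eta Wn,$$
and we accept. This happens with probability at least $2/3-o(1)$.

*Task (a).* On $\mathcal E$, the optimum of $\mathcal N_0$ exceeds that of $\mathcal N$ by at most $\mu Dn(27b^2g+2)$ if $\varphi$ is satisfiable. Otherwise it exceeds it by at least $\mu Dn(\eta W-27b^2g-2)$.

By Markov's inequality, the keys satisfy $\Pr(\mathcal E^c\mid\text{keys})\le100N^{-16}$ with probability at least $0.99$. For such keys, the Cauchy-Schwarz inequality bounds the contribution of $\mathcal E^c$ to either utility by $O(N^{-7}\log^ck)=o(1)$. Since $b^2g=o(W)$, the ratio
$$\frac{P(\mathcal N_0)-P(\mathcal N)}{\mu DnW}$$
is at most $o(1)$ if $\varphi$ is satisfiable, and at least $\eta-o(1)$ otherwise. Additive errors of size $k$ change this ratio by $o(1)$. The medians of a few estimates of the two utilities therefore decide $\varphi$ with bounded error.

In both cases the total running time is $\mathrm{poly}(s)\,2^{O(k/\log^ck)}=2^{o(s)}$, contrary to randomized ETH. ∎

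For deployments in the plane, Theorem 2 matches both parts of Proposition 1.

**Corollary 1** *Assume randomized ETH and (A), and consider single-hop networks with $J$ terminals on the square grid.*

*(a) There is an absolute constant $c'$ such that, at density $\log^{c'}J$, the utility $P$ can be estimated to additive error 1 in time $2^{O(\sqrt J\log^{c'}J)}$, but not in time $O(2^{\sqrt J/\log^{c'}J})$.*

*(b) For no $\delta\in(0,1)$ can $P$ be estimated to relative error $\epsilon$, at density $\Delta$, in time $2^{\mathrm{poly}(\Delta)\,\epsilon^{-(1-\delta)}}\mathrm{poly}(J)$.*

*Proof.* The occupied sites induce a planar graph with at most $J$ vertices, so its treewidth is $O(\sqrt J)$. This gives the upper bound.

For the lower bounds, take $H_k$ to be the $k\times k$ grid. The networks in the proof of Theorem 2 satisfy $k\le J\le k^2\log^ck$, which proves (a). They also satisfy $P\le\mu J$, so relative error $\epsilon=k^{-1-\delta}$ implies additive error at most $k$. The running time in (b) would then be $2^{k^{1-\delta^2}\mathrm{polylog}\,k}$, which Theorem 2 excludes. ∎

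These lower bounds are consistent with the layering theorem of [1]. In a single-hop network, flow control, routing and power control are trivial, and the problem is already separated across fading states. Theorem 2(b) shows that the remaining subproblem is hard even when the state is drawn at random.

## 6. CONCLUSIONS

We addressed the question, raised in [1], of how difficult optimal FDMA networking is under fading. At polylogarithmic density and under randomized ETH, the worst-case exponent of tone allocation and of single-hop utility estimation is the treewidth of the layout, up to polylogarithmic factors. This holds on every efficiently constructible sequence of layouts whose size is polynomial in their treewidth. The answer is the same for i.i.d. Rayleigh fading as for constant channels.

The results are asymptotic, and we made no attempt to reduce the large exponent $c$. Proposition 2 shows that it cannot be taken below 1 in a theorem that covers all layouts and all laws satisfying (A). Our networks also need freedom in choosing which nearby terminals interfere. The proof does not cover unit disk connectivity, or grids of bounded density.

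## 7. REFERENCES

[1] A. Ribeiro and G. B. Giannakis, "Optimal FDMA over wireless fading mobile ad-hoc networks," in *Proc. IEEE ICASSP*, 2008.

[2] G. Sharma, R. R. Mazumdar, and N. B. Shroff, "On the complexity of scheduling in wireless networks," in *Proc. ACM MobiCom*, 2006.

[3] D. Marx, "Can you beat treewidth?," *Theory of Computing*, vol. 6, pp. 85–112, 2010.

[4] D. Marx, "On the optimality of planar and geometric approximation schemes," in *Proc. IEEE FOCS*, 2007.

[5] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden, "A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs," *SIAM J. Comput.*, vol. 49, 2020.

[6] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, vol. 39, 2014; arXiv:0912.0338.

[7] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

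[8] K. C. Young, R. Blume-Kohout, and D. A. Lidar, "Adiabatic quantum optimization with the wrong Hamiltonian," arXiv:1310.0529, 2013.

[9] Y. Imry and S.-k. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[10] I. Ayuso Ventura, L. Chiarini, T. Helmuth, and E. Powell, "Imry-Ma phenomenon for the hard-core model on $\mathbb Z^2$," arXiv:2601.05798, 2026.

[11] B. Derrida and R. B. Griffiths, "Directed polymers on disordered hierarchical lattices," *Europhys. Lett.*, vol. 8, 1989.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[14] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, 1996.

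[15] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015, ch. 7.

[16] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[18] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[19] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[20] C. Chekuri and J. Chuzhoy, "Polynomial bounds for the grid-minor theorem," *J. ACM*, vol. 63, 2016.

[21] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, 2008.
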